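# ON THE TRUNCATION OF RESTORATION ITERATIONS WHEN NO ERROR ESTIMATE IS AVAILABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mukai and Polak showed how to truncate the inner iterations of restoration methods so that every accumulation point of a compact sequence of iterates is desirable. They assumed a continuously differentiable cost and a restoration error at most proportional to the infeasibility. We obtain the same conclusion for a continuous cost and an error that merely tends to zero with the infeasibility, uniformly on compact sets. Our scheme stores checkpoints, whose number may grow arbitrarily slowly. If the descent achieved near undesirable points survives further restoration, neither compactness nor any bound on the error is needed. We also prove that no deterministic black-box scheme storing a bounded number of points has either guarantee.

## 1. Introduction

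Gradient projection and gradient restoration methods return to the feasible set by an infinite iteration, which has to be cut short. When the feasibility tolerance is later tightened, the cost may rise. Infinitely many such rises can cancel the descent on which convergence depends.

Mukai and Polak [11, Theorem 1] prevent this by making the rises summable. They assume a continuously differentiable cost, a compact sequence of iterates, and a restoration error that is $O(\varepsilon)$ at infeasibility $\varepsilon$. Inexact restoration methods [7], [10] likewise bound the restoration step, or the resulting rise in cost, by a multiple of the infeasibility. (See [1], [3], [4] for recent developments.)

Two standard substitutes for such an estimate are available. One can restrict the conclusion to the iterations at which the tolerance is reduced, as in adaptive precision schemes [12]. Or one can assume that the set of critical values has empty interior, as in [2].

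This paper needs neither substitute. Its results are as follows.

- With checkpoints, the conclusion of [11] holds for continuous costs and with $O(\varepsilon)$ replaced by an unknown $o(1)$. If descent survives further restoration, as it does in the structured model of [11, Section 3], the error estimate and compactness can both be omitted (Theorem 1).
- Any unbounded growth in the number of checkpoints suffices. No bounded number suffices for deterministic schemes that use the descent and restoration maps as black boxes, even on one fixed $C^1$ problem in $\mathbb R^5$ (Theorem 2).

Section 4 illustrates the scheme with two gradient projection algorithms. All our results concern accumulation points, and no rates are claimed.

Returning to a stored point is the idea of the watchdog technique [6]. Comparing several runs with unknown rates of convergence is the subject of [8]. The lower bound uses Whitney's example [15], whose idea was used to produce cycling subgradient sequences in [13]. To our knowledge, the checkpoint rule and the matching lower bound are new.

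## 2. An Algorithm Model with Checkpoints

Let $X$ be a normed space, $T\subset X$ a closed feasible set, and $\Delta\subset T$ the set of desirable points. We are given a cost $c:X\to\mathbb R$, a proximity function $p:X\to[0,\infty)$, and a restoration map $r:\mathbb N\times X\to X$, where $\mathbb N=\{0,1,\dots\}$. Closed balls are written $B(z,\rho)$.

A *state* is a pair $s=(k,w)\in\mathbb N\times X$. It stands for the restoration of $w$, suspended after $k$ steps. Its point is $r(s)=r(k,w)$, and its cost is $c(r(s))$. We set

$$c^+(s)=\sup_{k'\ge k}c(r(k',w)),\qquad R_\varepsilon(s)=\big(\min\{k'\ge k\mid p(r(k',w))\le\varepsilon\},\,w\big).$$

The algorithm computes $R_\varepsilon$, but never $c^+$. Descent is attempted through *trial maps* $A_\ell$, $\ell\in\mathbb N$, where $A_\ell(x,\varepsilon)$ is a set of states. Typically $\ell$ indexes a step size.

We work under either of two assumptions.

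**Assumption 1**

(i) $c$ and $p$ are lower semicontinuous, and $p^{-1}(0)=T$.

(ii) For every $w$, $p(r(k,w))\to0$ as $k\to\infty$.

(iii) For all $\ell$, $x$ and $\varepsilon>0$, the set $A_\ell(x,\varepsilon)$ is nonempty, and its states satisfy $p(r(s))\le\varepsilon$.

(iv) For every $z\in T\setminus\Delta$ there are $\ell\in\mathbb N$ and $\rho,\delta,\bar\varepsilon>0$ such that

$$c^+(s)\le c(z)-\delta\qquad\forall s\in A_\ell(x,\varepsilon),\ \forall x\in B(z,\rho),\ \forall\varepsilon\in(0,\bar\varepsilon].\quad\square$$

Assumption 1 places no bound on how far restoration moves a point. The second assumption concerns a single map $A$ whose values are sets of points.

**Assumption 2**

(i) $c$ and $p$ are continuous, and $p^{-1}(0)=T$.

(ii) For every $w$, $r(0,w)=w$ and $r(k,w)\to r_\infty(w)\in T$.

(iii) For every compact $C$, with $\sup\emptyset=0$,

$$\omega_C(\varepsilon)\triangleq\sup\{\|r(k,w)-r_\infty(w)\|\mid w\in C,\ p(w)\le\varepsilon,\ k\in\mathbb N\}\to0\quad\text{as }\varepsilon\to0.$$

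(iv) For all $x$ and $\varepsilon>0$, $\emptyset\ne A(x,\varepsilon)\subset\{y\mid p(y)\le\varepsilon\}$.

(v) For every $z\in T\setminus\Delta$ there are $\rho,\delta,\bar\varepsilon>0$ such that

$$c(y)\le c(x)-\delta\qquad\forall y\in A(x,\varepsilon),\ \forall x\in B(z,\rho),\ \forall\varepsilon\in(0,\bar\varepsilon].\quad\square$$

The hypotheses of [11, Theorem 1] comprise Assumption 2, continuous differentiability of $c$, and $\omega_C(\varepsilon)=O(\varepsilon)$.

Under Assumption 2 we put $A_\ell(x,\varepsilon)=\{0\}\times A(x,\varepsilon)$ and compute one trial per iteration, which serves for all $\ell$. Assumption 1(i)–(iii) then holds, and Propositions 1–3 use nothing more.

Checkpoints are kept in registers $n=1,2,\dots$, each holding at most one state. Register $n$ has a fixed label $(q_n,\ell_n)$, and the labels enumerate $\mathbb Q\times\mathbb N$. An empty register accepts a trial of type $\ell_n$ whose cost is at most $q_n$. It keeps that trial until restoration raises the cost above $q_n$, even if cheaper trials appear in the meantime.

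**Algorithm Model**

*Parameters:* $\varepsilon_0>0$, $\gamma>0$, $\beta\in(0,1)$, and integers $0\le N_0\le N_1\le\cdots$.

*Data:* $w_0\in X$.

*Step 0:* Set $s=(0,w_0)$ and $i=j=0$. All registers are empty.

*Step 1:* Set $\varepsilon=\varepsilon_0\beta^j$. Replace $s$ and every stored state by its image under $R_\varepsilon$. Empty each register $n$ whose state now costs more than $q_n$. Replace $s$ by a cheapest state among $s$ and those still stored.

*Step 2:* Set $z_i=r(s)$ and $e_i=\varepsilon$. For each $\ell\in\{0\}\cup\{\ell_n\mid n\le N_j\}$, compute a trial $s^i_\ell\in A_\ell(z_i,\varepsilon)$. Let $s'$ be a cheapest trial.

*Step 3:* If $c(r(s'))>c(z_i)-\gamma\varepsilon$, increase $i$ and $j$ by one and go to step 1.

*Step 4:* In each empty register $n\le N_j$ with $c(r(s^i_{\ell_n}))\le q_n$, store $s^i_{\ell_n}$. Set $s=s'$, increase $i$ by one and go to step 2. $\square$

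Iteration $i$ is *successful* if it reaches step 4, and $z_{i+1}$ is then an *accepted point*. The other iterations are *null*. The sequence $\{z_i\}$ lists every point at which a trial map is evaluated. With a single map $A$ and $N_j\equiv0$, the scheme is Algorithm Model 2 of [11].

**Proposition 1:** Every iteration is finite. Whenever step 2 is executed, $p(z_i)\le e_i$, and the state $\sigma$ in any occupied register $n$ satisfies

$$c(z_i)\le c(r(\sigma))\le q_n.\tag{2.1}$$

*Proof:* Finitely many registers are occupied, so step 1 is finite by Assumption 1(ii). Step 1 establishes the stated inequalities. Step 4 preserves them: it leaves $\varepsilon$ unchanged, and the new iterate meets this tolerance, costs less than the old iterate, and costs no more than any trial. $\square$

**Proposition 2:** Suppose that, at iteration $i$, some $n\le N_j$ satisfies

$$c^+(s^i_{\ell_n})\le q_n\le c(z_i)-\gamma e_i.\tag{2.2}$$

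Then $c(z_{i'})\le q_n$ for all $i'>i$.

*Proof:* Since $q_n<c(z_i)$, register $n$ is empty by (2.1). By (2.2), the iteration is successful and $s^i_{\ell_n}$ is stored in that register. Further restoration never raises the cost of this state above $c^+(s^i_{\ell_n})\le q_n$. The register therefore stays occupied, and (2.1) applies at all later iterations. $\square$

**Proposition 3:** Let $z_i\to z^*$ along an infinite index set $I$.

(a) Then $j\to\infty$, $e_i\to0$, and $z^*\in T$.

(b) If $N_j\to\infty$, there are no $\ell\in\mathbb N$ and $\delta>0$ such that $c^+(s^i_\ell)\le c(z^*)-\delta$ for all large $i\in I$.

*Proof:* (a) If $j$ were eventually constant, all late iterations would be successful with one fixed $\varepsilon$. Then $c(z_i)\to-\infty$, contrary to lower semicontinuity at $z^*$. Hence $e_i\to0$, and $p(z^*)\le\liminf_{i\in I}p(z_i)=0$.

(b) Suppose that $\ell$ and $\delta$ exist. Choose $n$ with $\ell_n=\ell$ and $c(z^*)-\delta<q_n<c(z^*)$. We have $\liminf_{i\in I}c(z_i)\ge c(z^*)$ and $e_i\to0$. Thus $n\le N_j$ and (2.2) hold for large $i\in I$. Proposition 2 gives $c(z^*)\le q_n$, a contradiction. $\square$

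The next two propositions concern Assumption 2.

**Proposition 4:** Let Assumption 2 hold, let $\{y_i\}$ lie in a compact set $C$, and let $p(y_i)\to0$. Then

$$\sup_k\|r(k,y_i)-y_i\|\to0,\qquad\sup_k|c(r(k,y_i))-c(y_i)|\to0.$$

*Proof:* Since $y_i=r(0,y_i)$, the first supremum is at most $2\omega_C(p(y_i))$. If the second assertion failed, we could find a subsequence $y_i\to y$ and integers $k_i$ with $|c(r(k_i,y_i))-c(y_i)|$ bounded away from zero. But $r(k_i,y_i)\to y$ as well, and $c$ is continuous at $y$. $\square$

A level-crossing argument, of the kind familiar from stochastic approximation (cf. [2]), identifies a case in which no registers are needed.

**Proposition 5:** Let Assumption 2 hold, let $N_j\equiv0$, and let the accepted points lie in a compact set. If $\{z_i\}$ has an accumulation point $z^*\notin\Delta$, then $c(\Delta)$ contains a nonempty open interval.

*Proof:* By Proposition 3(a) and Assumption 2(v), every accumulation point of $\{z_i\mid i\text{ null}\}$ lies in $\Delta$. Hence there are infinitely many successful iterations.

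At a late null iteration, $z_i$ and $z_{i+1}$ both lie on the restoration sequence of the most recently accepted point. Proposition 4 therefore shows that $c(z_{i+1})-c(z_i)\to0$ along the null iterations. It also shows that every infinite subsequence of null iterates has an accumulation point.

Let $\delta$ be given by Assumption 2(v) at $z^*$, and take any $q\in(c(z^*)-\delta/2,\,c(z^*))$. The values $c(z_i)$ are infinitely often above $q$ and infinitely often below $q$. Thus $c(z_i)\le q<c(z_{i+1})$ for infinitely many $i$. These iterations are null, so $c(z_i)\to q$ along them. An accumulation point of these iterates lies in $\Delta$ and has cost $q$. $\square$

Together, the propositions give the convergence theorem.

**Theorem 1:** Every accumulation point of $\{z_i\}$ lies in $\Delta$ in each of the following cases.

(a) Assumption 1 holds and $N_j\to\infty$.

(b) Assumption 2 holds, the accepted points lie in a compact set, and $N_j\to\infty$.

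(c) Assumption 2 holds, the accepted points lie in a compact set, $N_j\equiv0$, and $c(\Delta)$ has empty interior.

*Proof:* Let $z_i\to z^*\notin\Delta$ along $I$. By Proposition 3(a), $z^*\in T$ and $e_i\to0$.

In case (a), Assumption 1(iv) contradicts Proposition 3(b).

In case (b), Assumption 2(v) shows that, for large $i\in I$, the trial $(0,y_i)$ satisfies $c(y_i)\le c(z_i)-\delta\le c(z_i)-\gamma e_i$. These $y_i$ are accepted, so Proposition 4 applies to them. It gives $c^+(0,y_i)\le c(z^*)-\delta/2$ for large $i\in I$, again contradicting Proposition 3(b).

Case (c) follows from Proposition 5. $\square$

## 3. A Lower Bound on Storage

Suppose that $r(k,x)=a^k(x)$ for a map $a:X\to X$, as in Newton's method. A state can then be represented by its point. With a single map $A$, the Algorithm Model stores at most $N_j+2$ points, and $N_j$ may tend to infinity as slowly as we please. We now show that a bounded number of points does not suffice, however the tolerances and acceptance tests are designed.

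**Definition 1:** An *$m$-cell scheme* has $m$ cells, each holding at most one point. Initially only a starting point $x_0$ is stored. The scheme performs a finite or infinite sequence of operations of the following kinds:

1. replace the point $x$ in a cell by $a(x)$;
2. choose a stored point $x$ and an $\varepsilon>0$, receive some $y\in A(x,\varepsilon)$, and put $y$ in an empty cell;
3. copy a stored point into an empty cell;
4. erase a cell.

Each operation may be any deterministic function of the entire history. The points $x$ used in operations of the second kind are the *iterates*. $\square$

The scheme may know $c$ and $p$, and may maintain any merit function or filter. Its restriction is that new points come only from applying $a$ or $A$ to stored points. Algorithm Model 2 of [11] is a 2-cell scheme.

By Theorem 1(c), a counterexample with compact iterates must have an interval of desirable values. Whitney [15] constructed a $C^1$ function $V:\mathbb R^2\to\mathbb R$ that is not constant on an arc of critical points. After passing to a subarc and normalizing $V$, we obtain a continuous $\zeta:[0,\pi]\to\mathbb R^2$ with

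$$\nabla V(\zeta(\theta))=0\ \ \forall\theta,\qquad V(\zeta(0))=1,\qquad V(\zeta(\pi))=-1.$$

Write points of $X=\mathbb R^5$ as $x=(v,\psi,u,t)$, with $v\in\mathbb R^2$, and set

$$c(x)=V(v)\cos\psi+\tfrac14u^2,\qquad p(x)=|t|,\qquad T=\{x\mid t=0\}.\tag{3.1}$$

Let $\Delta=\{x\in T\mid\nabla c(x)=0\}$, which is the set of Kuhn–Tucker points of $c$ on $T$. Let $x_0=(\zeta(0),0,1,1)$.

**Theorem 2:** Consider problem (3.1), started at $x_0$. For every $m$ and every $m$-cell scheme, there are maps $a$ and $A$ satisfying both Assumption 1 and Assumption 2, and choices of the points $y\in A(x,\varepsilon)$, for which one of the following occurs.

(i) There are finitely many iterates, and the set of all computed points is at positive distance from $\Delta$.

(ii) The iterates form a bounded infinite sequence with an accumulation point outside $\Delta$. $\square$

The proof is in the Appendix. In particular, the algorithm of [11] can fail when its $O(\varepsilon)$ hypothesis is relaxed to $o(1)$.

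## 4. Gradient Projection Algorithms

Throughout this section $N_j\to\infty$. We first show that Theorem 1(a) covers the structure of [11, Section 3].

**Proposition 6:** Let Assumption 1(i), (ii) hold, and let $c$ be continuous. Let $\phi$ be upper semicontinuous on $X$ and negative on $T\setminus\Delta$. Let $D(x)\subset X$ be nonempty for every $x$, and let $\alpha>0$ and $\lambda_\ell>0$. Suppose that for every $z\in T\setminus\Delta$ there are $\ell$ and $\rho>0$ such that

$$c(r(k,x+\lambda_\ell d))-c(x)\le\alpha\lambda_\ell\phi(x)\qquad\forall x\in B(z,\rho),\ \forall d\in D(x),\ \forall k.\tag{4.1}$$

Then the maps $A_\ell(x,\varepsilon)=\{R_\varepsilon(0,x+\lambda_\ell d)\mid d\in D(x)\}$ satisfy Assumption 1.

*Proof:* Part (iii) holds by construction. For $x$ near $z$ we have $c(x)+\alpha\lambda_\ell\phi(x)\le c(z)+\frac12\alpha\lambda_\ell\phi(z)$. Since (4.1) holds for every $k$, part (iv) follows. $\square$

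The conditions on $\phi$ and $D$ are those of [11, Assumption 2]. For methods with this structure, checkpoints therefore remove the restoration error estimate, the differentiability of $c$, and compactness.

### Equality and inequality constraints

Consider

$$\min\{f(x)\mid g(x)=0,\ h(x)\le0\},\tag{4.2}$$

where $f$ and the finitely many components $g^\mu,h^\nu$ are $C^1$ on $\mathbb R^n$. Let $c=f$, let $T$ be the feasible set, and put

$$p(x;v)=\max_{\mu,\nu}\big\{0,\ |g^\mu(x)+\langle\nabla g^\mu(x),v\rangle|,\ h^\nu(x)+\langle\nabla h^\nu(x),v\rangle\big\},\qquad p(x)=p(x;0).$$

**Assumption 3:** One sequence $\{\xi_k\}$ with $p(\xi_k)\to0$ can be generated. $\square$

We use relaxed linearizations, in the spirit of [5]. Define $r(k,w)=x_k$ as follows, starting from $x_0=w$. Let $v_k$ be the vector of least norm with $p(x_k;v_k)\le p(x_k)/4$. If $v_k$ exists and $p(x_k+v_k)\le p(x_k)/2$, set $x_{k+1}=x_k+v_k$. Otherwise abandon the iteration and set $x_{k'}=\xi_{k'}$ for all $k'>k$. Assumption 1 permits such a jump.

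The trial maps are given by

$$u_\lambda(x)=\arg\min_u\{\|u+\lambda\nabla f(x)\|^2\mid p(x;u)\le p(x)+\lambda^2\},\tag{4.3}$$

$$A_\ell(x,\varepsilon)=\{R_\varepsilon(0,x+u_{2^{-\ell}}(x))\}.$$

Both subproblems are convex quadratic programs, and $u=0$ is feasible in (4.3). Assumption 1(i)–(iii) clearly holds.

We say that the *error bound* holds at $z\in T$ if, for some $\kappa>0$, $\operatorname{dist}(x,T)\le\kappa p(x)$ for all $x$ near $z$. This classical condition follows from the Mangasarian–Fromovitz condition at $z$ [14].

**Lemma 1:** Suppose that the error bound holds at $z\in T$ and that $z$ is not a Kuhn–Tucker point. Then the condition in Assumption 1(iv) holds at $z$.

*Proof:* Let $\eta(\rho)$ be the largest oscillation on $B(z,\rho)$ of the gradients of $f$, $g^\mu$ and $h^\nu$. Then $\eta(\rho)\to0$ as $\rho\to0$, and for $x,x+v\in B(z,\rho)$,

$$|p(x+v)-p(x;v)|\le\eta(\rho)\|v\|,\qquad|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\eta(\rho)\|v\|.\tag{4.4}$$

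Fix $\rho>0$ such that the error bound holds on $B(z,\rho)$ and $\kappa\eta(2\rho)\le1/4$. Let $x\in B(z,\rho)$, and let $\bar x$ be a nearest point of $T$. Then $\|\bar x-x\|\le\min\{\rho,\kappa p(x)\}$, so (4.4) gives $p(x;\bar x-x)\le p(x)/4$. Thus the restoration step $v$ at $x$ exists and $\|v\|\le\|\bar x-x\|$. By (4.4) again, $p(x+v)\le p(x)/2$. Induction yields

$$\|w-z\|+2\kappa p(w)\le\rho\quad\Longrightarrow\quad\|r(k,w)-w\|\le2\kappa p(w)\quad\forall k.\tag{4.5}$$

By Farkas' lemma, the linearized feasible cone at $z$ contains a descent direction $d$. Scale it so that $\langle\nabla f(z),d\rangle=-\|d\|^2<0$. For small $\lambda>0$ we have $p(z;\lambda d)=0$. Hence there is a ball $U_\lambda$ about $z$ on which

$$\max\{\|x-z\|,\ |f(x)-f(z)|,\ p(x),\ p(x;\lambda d)\}\le\lambda^2,\qquad\|\nabla f(x)-\nabla f(z)\|\le\lambda.$$

The following estimates hold uniformly in $x\in U_\lambda$ as $\lambda\to0$. Put $u=u_\lambda(x)$ and $w=x+u$. Comparison with $0$ in (4.3) gives $\|u\|\le2\lambda\|\nabla f(x)\|=O(\lambda)$. Comparison with $\lambda d$ gives

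$$2\lambda\langle\nabla f(x),u\rangle\le\lambda^2\|d\|^2+2\lambda^2\langle\nabla f(x),d\rangle\le-\lambda^2\|d\|^2+2\lambda^3\|d\|.$$

By (4.4), $f(w)\le f(z)-\frac12\lambda\|d\|^2+o(\lambda)$ and $p(w)\le2\lambda^2+o(\lambda)=o(\lambda)$. So (4.5) applies for small $\lambda$. Since $f$ is Lipschitz near $z$,

$$\sup_kf(r(k,w))\le f(z)-\tfrac12\lambda\|d\|^2+o(\lambda).$$

It remains to fix $\lambda=2^{-\ell}$ small enough. $\square$

Let $\Delta$ consist of the Kuhn–Tucker points and the feasible points at which the error bound fails. Lemma 1 and Theorem 1(a) give the following.

**Theorem 3:** Let $f,g,h$ be $C^1$, and let Assumption 3 hold. Every accumulation point of the above algorithm is feasible, and it is a Kuhn–Tucker point of (4.2) if the error bound holds there. The iterates need not be bounded. $\square$

By comparison, [11, Theorem 3] requires $C^2$ constraints, a linear independence condition at every point of $\mathbb R^n$, and convergence of the restoration from every starting point. Those hypotheses imply Assumption 3 and the error bound at every feasible point.

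### Fixed point constraints

No error bound is assumed in the second example. Let $X$ be a real Hilbert space, and let $c=f$ be $C^1$. Let $T\neq\emptyset$ be the fixed point set of a nonexpansive map $S:X\to X$, and put $p(x)=\|x-Sx\|$. The set $T$ is closed and convex. We use Halpern's iteration,

$$r(0,w)=w,\qquad r(k+1,w)=\tfrac1{k+2}\,w+\tfrac{k+1}{k+2}\,S(r(k,w)).$$

By Wittmann's theorem [16], $r(k,w)$ converges in norm to the projection $\Pi w$ of $w$ onto $T$. Put

$$A_\ell(x,\varepsilon)=\{R_\varepsilon(\lceil1/\varepsilon\rceil,\ x-2^{-\ell}\nabla f(x))\}.$$

**Theorem 4:** In this setting, every norm accumulation point $z$ of the iterates lies in $T$ and satisfies $\langle\nabla f(z),y-z\rangle\ge0$ for all $y\in T$.

*Proof:* Let $\Delta$ be the set of such points. By Theorem 1(a), it suffices to verify Assumption 1, of which only (iv) needs proof.

Let $z\in T\setminus\Delta$. There is a $d$ with $\langle\nabla f(z),d\rangle=-\|d\|^2<0$ and $z+\lambda d\in T$ for small $\lambda>0$. Put $w=z-\lambda\nabla f(z)$. Then $\|\Pi w-z\|\le\lambda\|\nabla f(z)\|$, and comparison with $z+\lambda d$ gives $\langle\nabla f(z),\Pi w-z\rangle\le-\frac12\lambda\|d\|^2$. We can therefore fix $\lambda=2^{-\ell}$ with $f(\Pi w)<f(z)$.

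Each $r(k,\cdot)$ is nonexpansive, by induction on $k$. Hence

$$\|r(k,x-\lambda\nabla f(x))-\Pi w\|\le\|x-\lambda\nabla f(x)-w\|+\|r(k,w)-\Pi w\|.$$

The right side tends to zero as $x\to z$ and $k\to\infty$. Only indices $k\ge1/\varepsilon$ enter $c^+$, so (iv) follows from the continuity of $f$. $\square$

## Appendix

**Proof of Theorem 2**

The idea is to let restoration move the stored points slightly along a closed curve, but only after the scheme has discarded an older point.

*1. A closed curve.* Define a continuous $4\pi$-periodic curve $\Gamma$ in the $(v,\psi)$ space by

$$\Gamma(\theta)=\begin{cases}(\zeta(0),\ \theta),&0\le\theta\le\pi,\\(\zeta(\theta-\pi),\ \pi),&\pi\le\theta\le2\pi,\\(\zeta(\pi),\ 3\pi-\theta),&2\pi\le\theta\le3\pi,\\(\zeta(4\pi-\theta),\ 0),&3\pi\le\theta\le4\pi.\end{cases}$$

For $x\in T$, let $G(x)\in T$ be a minimizer of $c$ on the segment $\{x-\lambda\nabla c(x)\mid0\le\lambda\le1\}$.

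At $x=(\Gamma(\theta),u,0)$, this step leaves $v$ unchanged, replaces $\psi$ by $\psi+\lambda V(v)\sin\psi$, and replaces $u$ by $(1-\lambda/2)u$. On the second and fourth pieces of $\Gamma$, $\sin\psi=0$. On the first and third pieces, $V=1$ and $V=-1$ respectively, and $0\le\sin\psi\le\min\{1,\psi,\pi-\psi\}$. Hence, for $u>0$,

$$G(\Gamma(\theta),u,0)=(\Gamma(\theta'),u',0)\quad\text{with}\quad\theta\le\theta'\le\theta+1,\quad0<u'\le u.\tag{A1}$$

*2. The answers given to the scheme.* We create points as the scheme asks for them, counting $x_0$ as the first. Each created point has the form $(\Gamma(\theta),u,t)$, with a recorded *phase* $\theta\in\mathbb R$. Its coordinate $t$ is positive and at most half that of the previously created point. In particular, created points are distinct.

Created points are grouped into *families*. A family $F$ has a fixed coordinate $u_F\in(0,1]$ and a current phase $\Theta_F$. The point $x_0$ founds a family with $u_F=1$ and $\Theta_F=0$.

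A family is *alive* while one of its points is stored. Its *rank* is its position among the living families in order of birth, the oldest having rank 1. Ranks never exceed $m$. We follow three rules.

- If $a(x)$ is requested for $x\in F$ and has not yet been defined, create $a(x)=(\Gamma(\Theta_F),u_F,t)$ as a member of $F$, with phase $\Theta_F$. If it has been defined, repeat the earlier answer.
- If a point of $A(x,\varepsilon)$ is requested for $x\in F$, apply (A1) to $(\Theta_F,u_F)$ and create $y=(\Gamma(\theta'),u',t)$ with $t\le\varepsilon$. The point $y$ has phase $\theta'$ and founds a new family, a *child* of $F$, with coordinate $u'$ and current phase $\theta'$.
- When a family of rank $\nu$ dies, and this is the $n$-th death at rank $\nu$, add $1/n$ to the current phase of every younger living family.

Deaths occur one at a time, through erasure, and a dead family never revives. All created points lie in a fixed bounded set.

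*3. The answers come from admissible maps.* The rank of a family never increases, and it drops by one whenever the family receives an increment. So each family receives at most $m-1$ increments and has a final phase.

For a created point $x$, let $b(x)\ge0$ be the final phase of its family minus the phase of $x$. Given $\eta>0$, at most $m/\eta$ deaths produce increments of size at least $\eta$. Every point created after the last of these deaths has $b(x)\le(m-1)\eta$. Thus, if infinitely many points are created,

$$b(x)\to0\quad\text{along the sequence of created points.}\tag{A2}$$

Let $\mu$ be the modulus of continuity of $\Gamma$. With $\sup\emptyset=0$, put

$$\omega(\tau)=\tau+\sup\{\mu(b(x))\mid x\text{ created},\ p(x)\le\tau\}.$$

Every created point has $p(x)>0$, so (A2) implies that $\omega(\tau)\to0$ as $\tau\to0$. This is also true if only finitely many points are created.

Wherever the rules never define $a(x)$, let $a(x)$ be the orthogonal projection of $x$ onto $T$. The orbit of a created point either stays in its family forever, with bounded nondecreasing phases and $t\to0$, or is eventually projected onto $T$ and remains there. Hence every orbit converges to a point of $T$, and

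$$\|a^k(x)-x\|\le\omega(p(x))\qquad\forall x\in X,\ \forall k.\tag{A3}$$

This gives Assumption 2(i)–(iii), with $\omega_C\le2\omega$. Next define

$$A(x,\varepsilon)=\{G(x')+(0,0,0,t)\mid x'\in T,\ \|x'-x\|\le\omega(p(x)),\ |t|\le\varepsilon\}.$$

This set is nonempty, because $x'$ may be the projection of $x$. It contains the answer given under the second rule, for which $x'=(\Gamma(\Theta_F),u_F,0)$. Assumption 2(iv) is clear.

Let $z\in T\setminus\Delta$, and choose $\lambda\in(0,1]$ with $c(z-\lambda\nabla c(z))<c(z)$. By continuity, there is a $\delta>0$ such that

$$c(G(x'))\le c(x'-\lambda\nabla c(x'))\le c(z)-2\delta$$

for all $x'\in T$ near $z$. Now $\omega(p(x))\to0$ as $x\to z$, and $c$ does not depend on $t$. Therefore $c(y)\le c(z)-2\delta$ for all $y\in A(x,\varepsilon)$ and all $x$ near $z$. This yields Assumption 2(v).

For $\varepsilon\le1$ these points $y$ lie in a bounded set. By (A3) and the uniform continuity of $c$ on bounded sets, $\sup_kc(a^k(y))\le c(z)-\delta$ when $\varepsilon$ is small. Thus Assumption 1(iv) holds as well.

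*4. The scheme fails.* Note that $\Delta\subset\{u=0\}$. If there are finitely many iterates, there are finitely many families, and (i) holds. If some family $F$ supplies an iterate infinitely often, these iterates have an accumulation point with $u=u_F>0$, and (ii) holds.

In the remaining case, the families form an infinite tree in which each family has finitely many children. By König's lemma, this tree has an infinite branch $F_0,F_1,\dots$, where $F_{n+1}$ is a child of $F_n$.

Let $\theta_n^-$ be the current phase of $F_n$ at its birth, and let $\theta_n^+$ be its current phase at the birth of $F_{n+1}$. By (A1), and by (A2) applied to the founders of these families,

$$\theta_n^+\le\theta_{n+1}^-\le\theta_n^++1,\qquad0\le\theta_n^+-\theta_n^-\to0.\tag{A4}$$

We claim that

$$\sum_n(\theta_n^+-\theta_n^-)=\infty.\tag{A5}$$

Infinitely many families are born and at most $m$ are alive at once, so infinitely many die. Let $\nu$ be the least rank at which infinitely many deaths occur. Choose a death at rank $\nu$ that comes after all deaths at smaller ranks. The families then holding ranks $1,\dots,\nu-1$ keep those ranks forever. Choose $n_0$ such that $F_{n_0}$ is born after this death.

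Consider any death at rank $\nu$ after the birth of $F_{n_0}$. Let $F_n$ be the last family on the branch to have been born at that moment. It survives this death, because it has yet to produce $F_{n+1}$. It is not among the first $\nu-1$ families, because $n\ge n_0$. So its rank exceeds $\nu$, and it receives the increment before $F_{n+1}$ is born. These increments form a tail of the harmonic series, which proves (A5).

The iterate that produces $F_{n+1}$ has a phase $\theta_n\in[\theta_n^-,\theta_n^+]$. By (A4) and (A5), the sequence $\{\theta_n\}$ is nondecreasing, tends to infinity, and satisfies

$$\limsup_n(\theta_{n+1}-\theta_n)\le1<\pi/2.$$

Hence $\theta_n\in[\pi/4,3\pi/4]$ modulo $4\pi$ for infinitely many $n$. At the corresponding iterates, $|\partial c/\partial\psi|=\sin\theta_n\ge1/\sqrt2$. These iterates are bounded, so they have an accumulation point outside $\Delta$, and (ii) holds. $\square$
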